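# DENSE PANCAKES IN THREE DIRECTIONS: OPTIMAL NOISE TOLERANCE IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dense pancake condition says that, in any given projection of the data, almost every point has mass $\rho$ close to it. Binary classification uses projections onto one direction, and a recent extension to $k$ classes uses $k$ directions at once. We ask what the additional directions are worth. For binary classifiers with a margin, exhaustive search already tolerates nasty noise up to the optimal rate $\rho/2$ with one direction. We show that polynomial time requires exactly three. With three directions, one convex program approaches the rate $\rho/2$, with no mixture, moment or norm assumption. The same program attains this rate under the $k$-class pancake condition for every $k\ge3$, using $\tilde O(d/\rho)$ samples. With two directions, proper learning at rate $c\rho$ is NP-hard for every constant $c>0$. With one direction and a fixed small target error, the polynomial-time threshold is $\Theta(\rho^2)$.

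## 1 INTRODUCTION

This paper studies the condition behind recent guarantees for learning linear classifiers with error below the noise rate. Talwar (2020) called a thin slab around a point a *pancake*. He showed that hinge loss minimization resists corruption when the data have a margin and most pancakes have mass at least $\rho$. Shen (2025) added outlier removal and obtained constant malicious noise tolerance for logconcave mixtures. Anonymous (2026) treated $k$ classes, nasty noise and bounded covariance mixtures; see also Adhikari & Zeng (2026).

The multiclass analysis changes the definition: a pancake must be thin in $k$ directions, one for each class score. These directions are introduced to control competing labels, and density is then derived from the mixture assumption. But the resulting condition applies to every choice of $k$ directions, including those unrelated to any useful classifier. This suggests a question:

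> Do the additional directions of a multiclass pancake make robust learning easier, and how many does an efficient learner need?

We show that their benefit is computational, and that the answer is three. An efficient learner can use one direction to test its classifier and two to round a semidefinite relaxation. In particular, the multiclass pancake condition gives optimal noise tolerance in polynomial time for every $k\ge3$. It does not do so for $k=2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Formally, a matrix $W\in\mathbb R^{k\times d}$ with rows $w_y$ defines $h_W(x)=\arg\max_y\langle w_y,x\rangle$, with ties going to the smallest label. Its margin at $(x,y)$ is
$$M_W(x,y)=\min_{y'\ne y}\langle w_y-w_{y'},x\rangle .$$

**Definition 1.1 (Proper learning with nasty noise).** *The learner requests $n$ examples. A sample $\overline S$ of that size is drawn independently from a distribution $\mathcal D$ on $\mathbb R^d\times[k]$. An adversary reads it, replaces at most $\eta n$ examples, and hands over the result $S$. The learner outputs a matrix $\widehat W$, whose error is $\mathrm{err}(\widehat W)=\Pr_{\mathcal D}(h_{\widehat W}(x)\ne y)$.*

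### 1.1 Main results

We make two assumptions, whose parameters are known to the learner.

**Assumption 1.1 (Margin).** *Some $W^*$ with $\|W^*\|_F\le1$ satisfies $M_{W^*}(x,y)\ge\gamma$ almost surely.*

**Assumption 1.2 (Dense pancakes in $j$ directions).** *For $U\in\mathbb R^{j\times d}$ and a width $\tau>0$, let*
$$P_U^\tau(x,y)=\{(x',y):\|U(x'-x)\|_\infty\le\tau\}.$$
*For every $U$ with $\|U\|_F\le1$,*
$$\Pr_{(x,y)\sim\mathcal D}\big(\mathcal D(P_U^\tau(x,y))\ge\rho\big)\ge1-\beta .$$

The case $j=k$ is Definition 3.1 of Anonymous (2026). The case $j=1$ is Talwar's condition, except that he pools the two labels by using signed examples.

**Theorem 1.2 (Three directions suffice).** *There is a universal constant $C$ with the following property. Let $0<\xi\le1/4$. Suppose both assumptions hold with $3\le j\le k+1$ and $\gamma\ge200\tau/\xi$, and let*
$$\eta\le\Big(\frac12-\xi\Big)\rho,\qquad n\ge C\,\frac{d\log(2/\rho)+\log(1/\delta)}{\xi^2\rho}.$$
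*Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$,*
$$\mathrm{err}(\widehat W)\le\frac54\cdot\frac{k(k-1)}{(j-1)(j-2)}\,\beta .$$
*In particular, the error is at most $4\beta$ when $j=k\ge3$, and at most $5\beta/4$ when $k=2$ and $j=3$.*

For the converse, call a learner *efficient* if its running time is polynomial in $d$, $1/\rho$, $1/\beta$ and the bit length of an example. It must succeed with probability $9/10$ on every distribution satisfying the assumptions.

**Theorem 1.3 (Two directions do not suffice).** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $k=2$ and $\gamma=1/3$, and fix any $\tau\in(0,1]$, however small.*

*(a) Let $j=2$. For any constants $c>0$ and $C_0\ge1$, no efficient proper learner guarantees error $C_0\beta$ at noise rate $c\rho$ for all $\rho$ and $\beta$.*

*(b) Let $j\in\{1,2\}$ and fix $\beta\in(0,1)$. There is a constant $C$ such that, for every sufficiently small $\rho$, no efficient proper learner guarantees error $1/200$ at noise rate $C\rho^{2/j}$.*

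The same algorithm shows that the exponents in (b) are sharp.

**Theorem 1.4 (Matching rates).** *There are universal constants $c,C>0$ with the following property. Suppose both assumptions hold with $k=2$, $j\in\{1,2\}$ and $\gamma\ge200\tau$. Let*
$$\eta=c\,\rho^{2/j}\max\{\beta,\rho^{1/j}\},\qquad n\ge C\,\frac{d\log(2/\eta)+\log(1/\delta)}{\eta}.$$
*Then Algorithm 1, with $\xi=1$, has error at most $2\beta$ with probability at least $1-\delta$.*

**Remark 1.5 (The statistical threshold).** Above noise rate $\rho/2$, arbitrarily large samples cannot guarantee error below $\rho$, even when $\beta=0$. For $k=2$, exhaustive search attains error $\beta$ at rate $(1/2-\xi)\rho$ with one direction. Thus the rate in Theorem 1.2 is optimal, and the obstacles in Theorem 1.3(a), and in (b) for $j=1$, are purely computational. See Appendix B.

**Remark 1.6 (Each direction counts).** For $k=2$ and fixed small $\beta$, the second direction raises the polynomial-time threshold from $\Theta(\rho^2)$ to $\Theta(\rho)$. The constant in the latter must deteriorate as $\beta\to0$. The third direction removes this dependence.

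**Remark 1.7 (Comparison under mixture assumptions).** Anonymous (2026) assumes components of weight at least $0.6/k$ and covariance at most $\sigma^2I$. That work tolerates $\eta\le2^{-12}k^{-2}$, with margin $\Omega(\sigma\sqrt{k/\epsilon})$ and $\tilde O(k^2d)$ samples. Specialized to those distributions, Theorem 1.2 gives error $\epsilon$ for $\eta\le1/(5k)$, with margin $\Omega(\sigma/\sqrt\epsilon)$ and $\tilde O(kd)$ samples.

### 1.2 Overview of techniques

**Algorithmic design.** We optimize over a classifier and a Mahalanobis metric together. Each squared hinge loss is divided by the example's mean squared distance to its nearest neighbors of the same label. In the metric induced by $W^*$, a corrupted example with large loss is far from all clean examples of its label. Its normalized loss is therefore bounded, wherever the adversary puts it.

**Why three directions.** In the learned metric, a low-margin example at distance $s$ from a test point contributes at least order $1/s^2$ to the objective, apart from the test point's nearest neighbors. It lies in a random Gaussian slab around that point with probability $O(1/s)$, and in two independent slabs with probability $O(1/s^2)$. The objective therefore bounds the low-margin mass in two random slabs. A third slab, along the learned classifier, ensures that all points in the pancake of a misclassified point have low margin.

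**Hardness in the plane.** We start with a hard distribution of spread $s$ and noise rate $O(1/s^2)$. We then add polynomially many atoms that every planted solution classifies correctly. In each planar projection, either the atoms cover most of the hard distribution, or most of it lies in a strip of constant width. In a strip, its own pancakes have relative mass $\Omega(1/s)$, which is much larger than the noise rate.

## 2 RELATED WORK

For examples in the unit ball, Talwar (2020) tolerates malicious noise of order $\rho\gamma$. This decreases with the dimension in his main setting, where $\gamma$ is about $d^{-1/2}$. Shen (2025) removes the dependence using a variance bound, under a deterministic condition that requires $\eta=O(\rho^2)$. Zeng & Shen (2025) treat sparse halfspaces. The guarantee of Anonymous (2026) is also quadratic, since $\rho=\Theta(1/k)$ there. Theorem 1.2 is linear in $\rho$, has the optimal constant, and needs no moments. Other recent multiclass results concern label noise under Gaussian or logconcave marginals (Diakonikolas et al., 2026a;b). The nasty noise model is due to Bshouty et al. (2002).

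Our algorithm borrows from the support graph of Anonymous (2026) the idea of controlling a corrupted example through squared distances to clean examples with its label. Learning a metric from same-label neighbors appears in Weinberger & Saul (2009). Gaussian rounding goes back to Goemans & Williamson (1995), and Depersin & Lecué (2022) use it to pass from directions to semidefinite matrices in robust mean estimation.

Hardness of proper learning with noise is known without distributional assumptions (Guruswami & Raghavendra, 2009) and with a margin (Diakonikolas et al., 2019). Our base reduction uses the folding of Guruswami et al. (2012) and the decoding argument of Briët et al. (2015). The additional task here is to enforce dense pancakes in every planar projection while keeping the noise far below their mass.

## 3 PRELIMINARIES

**Metrics and losses.** For $Q\succeq0$, write $\|x\|_Q^2=x^\top Qx$. Let $S=\{(x_i,y_i)\}_{i=1}^n$, and call an example *clean* if it was not replaced. The hinge loss of example $i$ is $\ell_i(W)=\max\{0,\gamma-M_W(x_i,y_i)\}$. Samples are counted with multiplicity. A pancake is *dense* if its mass is at least $\rho$.

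**Ranges.** Let $\mathcal R$ consist of the sets $H\times\{y\}$, where $H$ is an intersection of at most five halfspaces. A shattered set has only one label, so $\mathcal R$ has VC dimension $O(d)$, independently of $k$ (Blumer et al., 1989). We call $\overline S$ *$(p,\epsilon)$-accurate* if
$$\left|\frac{|\overline S\cap R|}{n}-\mathcal D(R)\right|\le\epsilon\max\{p,\mathcal D(R)\}\qquad\text{for all }R\in\mathcal R .$$
Lemma D.1 gives a sufficient sample size for this property.

## 4 ALGORITHM

Fix a neighborhood size $q$. Let $I$ contain the indices whose label occurs at least $q$ times in $S$. For $i\in I$, define
$$r_i(Q)^2=\min_{\substack{J\subseteq\{l:\,y_l=y_i\}\\ |J|=q}}\ \frac1q\sum_{l\in J}\|x_i-x_l\|_Q^2 .$$
The program is
$$\min_{\|W\|_F\le1,\ Q\succeq0,\ \mathrm{tr}\,Q\le1}\quad F(W,Q):=\frac1n\sum_{i\in I}\frac{\ell_i(W)^2}{\tau^2+r_i(Q)^2}.\tag{1}$$

**Algorithm 1** Neighbor-normalized hinge loss minimization

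**Require:** Sample $S$, parameters $\gamma,\tau$, noise bound $\eta>0$, slack $\xi\in(0,1]$.

**Ensure:** A multiclass linear classifier.

1. Set $q\leftarrow\lceil(1+\xi)\eta n\rceil$.
2. Find a feasible $(\widehat W,\widehat Q)$ whose value is within $\eta$ of the optimum of (1).
3. **return** $h_{\widehat W}$.

For Theorem 1.2 we run the algorithm with the noise bound $\eta=(1/2-\xi)\rho$. Since $q>\eta n$, every neighborhood contains clean examples. The algorithm is deterministic, and random directions occur only in its analysis.

## 5 ANALYSIS

We first bound the number of low-margin examples near an arbitrary point. We then apply the pancake condition, and finally construct the hard instances.

### 5.1 Pointwise analysis

The following lemmas use only Assumption 1.1 and the bound on the number of replacements. Their proofs are in Appendix A.

**Lemma 5.1 (Objective value).** *The output satisfies $F(\widehat W,\widehat Q)\le5\eta/\xi$.*

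Define the low-margin region $\Lambda=\{(x,y):M_{\widehat W}(x,y)\le\gamma/2\}$. Given any $(x,y)$, set aside the $q$ examples of label $y$ nearest to $x$ in $\|\cdot\|_{\widehat Q}$, or all of them if there are fewer. Let $N(x,y)$ index the remaining examples of label $y$ that lie in $\Lambda$.

**Lemma 5.2 (Inverse-square bound).** *For every $(x,y)$,*
$$\sum_{i\in N(x,y)}\frac{1}{\tau^2+4\|x_i-x\|_{\widehat Q}^2}\le\frac{20\eta n}{\xi\gamma^2}.$$

**Lemma 5.3 (Random slabs).** *Suppose $\gamma\ge200\tau/\xi$. Let $G$ have $g$ independent rows distributed as $\mathcal N(0,\widehat Q)$, and put*
$$T_G(x,y)=\big|\{i\in N(x,y):\|G(x_i-x)\|_\infty\le6\tau\}\big| .$$
*If $g=2$, then $\mathbb E\,T_G(x,y)\le\xi\eta n/10$. If $g=1$, then $\mathbb E\,T_G(x,y)\le\sqrt{\eta n\,|S\cap\Lambda|}$.*

### 5.2 Analysis of Algorithm 1

Restoring the examples set aside, and those removed by the adversary, gives
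$$\big|\overline S\cap\Lambda\cap P^\tau_{G/6}(x,y)\big|\le\eta n+q+T_G(x,y).\tag{2}$$
For $g=2$, the right side is usually only slightly larger than $2\eta n$. This is the source of the threshold $\rho/2$. The other $j-2$ directions encode all score differences among $j-1$ randomly chosen labels. Appendix B completes the proofs of Theorems 1.2 and 1.4 and proves the following lemma.

**Lemma 5.4 (Runtime).** *Program (1) is convex, and Algorithm 1 runs in time polynomial in $n,d,k$ and the input length.*

### 5.3 Hardness for fewer directions

The reduction needs a distribution of spread $O(s)$ on which the planted solution is bounded from above.

**Proposition 5.5 (Base instance).** *Fix an integer $s\ge100$. Instances of an NP-hard problem can be mapped in polynomial time to explicitly listed distributions of a random vector $Z\in\mathbb Q^D$, of polynomially bounded norm, with $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq4s^2I$. Let $X=Z+B/s$, where $B$ is independent and uniform on $\{\pm1\}^D$. Then:*

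- *On YES instances, some $v$ with $\|v\|_2\le1$ satisfies $\langle v,Z\rangle\le1$ always, and $\Pr(\langle v,X\rangle<1/2)\le5/s^2$.*
- *On NO instances, $\Pr(\langle u,X\rangle\le0)\ge1/32$ for every $u$.*

The bound $\langle v,Z\rangle\le1$ lets us add correctly labeled atoms without knowing $v$. The next lemma explains why they suffice in two dimensions.

**Lemma 5.6 (Planar alternative).** *Let $Y\in\mathbb R^2$ have finite support and mean zero, and let $\mathcal K$ be the convex hull of its support. At least one of the following holds.*

*(i) $\mathcal K$ contains the disc of radius $4$ about the origin, and $\Pr(-2Y/h\notin\mathcal K)\le8/h$ for every $h>0$.*

*(ii) Some unit vector $\theta$ satisfies $\mathbb E|\langle\theta,Y\rangle|\le8$.*

Appendix C proves both statements and derives Theorem 1.3.

## 6 CONCLUSION AND LIMITATIONS

Three directions are necessary and sufficient for efficient proper learning of binary classifiers at the optimal noise rate, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The multiclass pancake condition supplies enough directions as soon as there are three classes.

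Our lower bounds concern proper learners, and the hard instances have $\beta>\rho$. We do not determine the threshold for one or two directions when $\beta\ll\rho$, where Theorem 1.4 gives rates $\Omega(\rho^3)$ and $\Omega(\rho^{3/2})$. We also require a larger constant ratio $\gamma/\tau$ than earlier work.

## AI USE STATEMENT

An AI system developed the results and wrote this paper.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendices A–C contain the proofs, and Appendix D states the sampling and label cover theorems they use.

## A POINTWISE ANALYSIS

*Proof of Lemma 5.1.* Put $Q^*=W^{*\top}W^*$. The pair $(W^*,Q^*)$ is feasible, and clean examples have zero loss.

Let $i\in I$ be a replaced example, and let $J$ attain $r_i(Q^*)$. At least $q-\eta n\ge\xi q/2$ members of $J$ are clean. One of them, say $l$, therefore satisfies
$$\|W^*(x_i-x_l)\|_2^2\le\frac2\xi\,r_i(Q^*)^2 .$$
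Example $l$ has label $y_i$ and margin at least $\gamma$, so
$$\ell_i(W^*)\le\max_{y'\ne y_i}|\langle w^*_{y_i}-w^*_{y'},x_i-x_l\rangle|\le\sqrt2\,\|W^*(x_i-x_l)\|_2 .$$
Each replaced example thus contributes at most $4/\xi$ to the sum in (1). The optimum is at most $4\eta/\xi$, and the optimization error is at most $\eta\le\eta/\xi$. □

*Proof of Lemma 5.2.* If $N(x,y)$ is empty there is nothing to prove. Otherwise exactly $q$ examples were set aside, and $N(x,y)\subseteq I$. For $i\in N(x,y)$ and any example $l$ set aside,
$$\|x_i-x_l\|_{\widehat Q}\le\|x_i-x\|_{\widehat Q}+\|x_l-x\|_{\widehat Q}\le2\|x_i-x\|_{\widehat Q}.$$
Hence $r_i(\widehat Q)^2\le4\|x_i-x\|_{\widehat Q}^2$. Also $\ell_i(\widehat W)\ge\gamma/2$. The sum is therefore at most $4nF(\widehat W,\widehat Q)/\gamma^2$, and Lemma 5.1 applies. □

*Proof of Lemma 5.3.* Write $s_i=\|x_i-x\|_{\widehat Q}$ and $p_i=\min\{1,6\tau/s_i\}$. The coordinates of $G(x_i-x)$ are independent $\mathcal N(0,s_i^2)$ variables. Each lies in $[-6\tau,6\tau]$ with probability at most $p_i$, so $\mathbb E\,T_G\le\sum_{i\in N(x,y)}p_i^g$.

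Considering $s_i\le6\tau$ and $s_i>6\tau$ separately gives $p_i^2\le145\tau^2/(\tau^2+4s_i^2)$. By Lemma 5.2,
$$\sum_{i\in N(x,y)}p_i^2\le\frac{2900\,\tau^2\eta n}{\xi\gamma^2}\le\frac{\xi\eta n}{10}.$$
This proves the case $g=2$. The case $g=1$ follows from Cauchy–Schwarz and $|N(x,y)|\le|S\cap\Lambda|$. □

## B ANALYSIS OF ALGORITHM 1

*Proof of Lemma 5.4.* The function $r_i(Q)^2$ is a minimum of linear functions, hence concave. The loss $\ell_i$ is nonnegative and convex. On $a\ge0$, $b>0$, the map $(a,b)\mapsto a^2/b$ is convex, nondecreasing in $a$ and nonincreasing in $b$. Thus $F$ is convex.

Values and subgradients of $F$ are computed by sorting distances. All denominators are at least $\tau^2$, so $F$ has a Lipschitz bound of polynomial bit length. The feasible set is a product of a ball and a bounded semidefinite set, with explicit inner and outer balls and an efficient separation oracle. The ellipsoid method (Grötschel et al., 1981) therefore performs Step 2 in polynomial time. □

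*Proof of Theorem 1.2.* By Lemma D.1, with probability $1-\delta$ the sample $\overline S$ is $(\rho,\xi/2)$-accurate. Fix such a sample, any permitted corruption, and the resulting output.

Choose a uniformly random set $A\subseteq[k]$ of $j-1$ labels, and let $y_0\in A$ minimize $\|\widehat w_{y_0}\|_2$. Independently draw $G$ as in Lemma 5.3, with $g=2$. Let $U$ consist of the $j-2$ rows
$$(\widehat w_y-\widehat w_{y_0})/3,\qquad y\in A\setminus\{y_0\},$$
and the two rows of $G/6$. Since $\|\widehat w_y-\widehat w_{y_0}\|_2\le2\|\widehat w_y\|_2$, we have $\|U\|_F^2\le4/9+\|G\|_F^2/36$.

Fix a misclassified point $(x,y)$, and put $y'=h_{\widehat W}(x)$. Consider the events
$$\{y,y'\}\subseteq A,\qquad\|G\|_F^2\le20,\qquad T_G(x,y)\le\xi\eta n .$$
By Markov's inequality, each of the last two fails with probability at most $1/10$. The first is independent of them. All three therefore hold with probability at least
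$$p_0=\frac45\cdot\frac{(j-1)(j-2)}{k(k-1)}.$$

Suppose they hold. Then $\|U\|_F\le1$. Every $(x',y)\in P_U^\tau(x,y)$ satisfies
$$\langle\widehat w_y-\widehat w_{y'},x'\rangle\le\langle\widehat w_y-\widehat w_{y'},x\rangle+6\tau\le\gamma/2 .$$
So the pancake is contained in the range
$$R=\{(x',y):\langle\widehat w_y-\widehat w_{y'},x'\rangle\le\gamma/2,\ \|G(x'-x)\|_\infty\le6\tau\}\in\mathcal R .$$
Since $R\subseteq\Lambda\cap P_{G/6}^\tau(x,y)$, inequality (2) gives
$$|\overline S\cap R|\le(2+2\xi)\eta n+1\le(1-\xi)\rho n+1<(1-\xi/2)\rho n .$$
Accuracy now implies $\mathcal D(R)<\rho$.

We have shown that, for each misclassified point, with probability at least $p_0$ the matrix $U$ has norm at most one and the point's pancake is not dense. For each fixed $U$ of norm at most one, such points have mass at most $\beta$. Exchanging the order of integration gives $p_0\,\mathrm{err}(\widehat W)\le\beta$. □

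*Proof of Theorem 1.4.* Fix an $(\eta,1/2)$-accurate sample. Put $m=\mathcal D(\Lambda)$. The error is at most $m$, so we may assume $m>2\beta$.

Since $k=2$, the set $\Lambda$ is a union of two disjoint ranges, and $\Lambda\cap P_{G/6}^\tau(x,y)$ is a range for $g\le2$. Accuracy gives $|S\cap\Lambda|\le2(m+\eta)n$, and $\mathcal D(R)\le2|\overline S\cap R|/n+\eta$ for each range $R$. Combining these with (2), Lemma 5.3 and $q\le3\eta n$ yields
$$\mathbb E_G\,\mathcal D\big(\Lambda\cap P_{G/6}^\tau(x,y)\big)\le12\,\eta^{g/2}(m+\eta)^{1-g/2}\tag{3}$$
for every $(x,y)$ and $g\in\{1,2\}$. For $g=0$, with no slab constraint, (3) is immediate.

**Step 1: bounding $m$.** Take $g=j$ and $U=G/6$. With probability at least $1/2$ we have $\|U\|_F\le1$; fix such a $U$. Divide examples into cells according to their label and the grid cube of side $\tau$ containing $Ux$.

If a cell contains the center of a dense pancake, the block of $3^j$ cells around it has mass at least $\rho$. There are therefore at most $9/\rho$ such cells. They contain mass at least $m-\beta\ge m/2$ of $\Lambda$. Each cell lies in the pancake of each of its points, so Cauchy–Schwarz gives
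$$\int_\Lambda\mathcal D\big(\Lambda\cap P_U^\tau(x,y)\big)\,d\mathcal D(x,y)\ge\frac{\rho m^2}{36}.$$
Averaging over $G$ and using (3), we get $\rho m/72\le12\,\eta^{j/2}(m+\eta)^{1-j/2}$. Treating $m\le\eta$ and $m>\eta$ separately, we obtain a universal $C_1\ge2$ such that
$$m+\eta\le C_1\eta\rho^{-2/j}=C_1c\max\{\beta,\rho^{1/j}\}.\tag{4}$$
Take $c=1/(120C_1)$. Since $m>2\beta$, the maximum in (4) must be $\rho^{1/j}$. Thus $\eta=c\rho^{3/j}$.

**Step 2: testing the classifier.** Now take $g=j-1$. Let $U$ consist of the row $(\widehat w_2-\widehat w_1)/3$ and the rows of $G/6$. The pancake of a misclassified point lies in $\Lambda\cap P^\tau_{G/6}(x,y)$. By (3) and (4), its expected mass is at most
$$12C_1\eta\rho^{1-3/j}=\rho/10 .$$
With probability at least $4/5$, it is not dense and $\|U\|_F\le1$. As before, $\mathrm{err}(\widehat W)\le5\beta/4$. □

*Proof of Remark 1.5.* Let $\rho\le1/2$. Put mass $1-\rho$ on $(e_1,1)$ and mass $\rho$ on $(e_2,y)$, where $y\in\{1,2\}$ is unknown. Both assumptions hold with $\gamma=1/\sqrt2$, $\beta=0$ and any $j,\tau$. If $\eta>\rho/2$, then with probability tending to one the adversary can relabel every copy of $e_2$ by a fair coin. This hides $y$. For one value of $y$, the error is then at least $\rho$ with probability $1/2-o(1)$.

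For the upper bound, let $k=2$, $j=1$ and $\gamma>\sqrt2\tau$, and fix a $(\rho,\xi/2)$-accurate sample. Choose any $W$ with $\|W\|_F\le1$ that has margin below $\gamma$ on at most $\eta n$ examples; $W^*$ qualifies. For each $y$, the range $\{(x,y):M_W(x,y)\le\sqrt2\tau\}$ contains at most $2\eta n\le(1-2\xi)\rho n$ points of $\overline S$, so its mass is below $\rho$. It contains the pancake along $(w_2-w_1)/\sqrt2$ of every misclassified point with label $y$. Hence $\mathrm{err}(W)\le\beta$. □

*Proof of Remark 1.7.* We follow the calculation in Appendix C of Anonymous (2026). Fix $\|U\|_F\le1$ and a component with mean $\mu$. By Markov's inequality, all but an $8\sigma^2/\tau^2$ fraction of the component satisfies
$$\|U(x-\mu)\|_2\le\tau/2\quad\text{and}\quad\|W^*(x-\mu)\|_2\le\tau/2 .$$
If $\gamma>\sqrt2\tau$, these points share a label and lie in each other's pancakes. Take $\tau=\sigma\sqrt{72/\epsilon}$. Then Assumption 1.2 holds for every $j$, with $\beta=\epsilon/9$ and $\rho=8/(15k)$. Apply Theorem 1.2 with $j=k+1$ and $\xi=1/8$. □

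## C HARDNESS

*Proof of Proposition 5.5.* Set $\mu=s^{-3}$. Apply Lemma D.2 with
$$\zeta=\mu^4/64^3,\qquad K_0=256t^2/\mu^2,\qquad\kappa=1/(64K_0^2).$$
This order of choices is valid because $t$ depends only on $\zeta$.

Write vectors in $\mathbb R^{V\times[L]}$ as $b=(b_a)_{a\in V}$. Let $H$ be the subspace defined by
$$\sum_{i\in\pi_{ea}^{-1}(l)}b_a(i)=\sum_{i\in\pi_{ea'}^{-1}(l)}b_{a'}(i)\qquad\text{for all }e=\{a,a'\}\in E,\ l\in[L'].\tag{5}$$
Its orthogonal projection $\Pi$ is rational and computable in polynomial time.

Let $\chi$ equal $-s^2$ with probability $1/(1+s^2)$, and $1$ otherwise. Then $\mathbb E\chi=0$, $\mathbb E\chi^2=s^2$ and $\mathbb E\chi^4\le s^6$. To draw $Z_0$, choose a uniform vertex, fill its block with independent copies of $\chi$, and set the other blocks to zero. Put $\lambda=\lceil\sqrt{|V|}\rceil$ and $Z=\lambda\Pi Z_0$. The support has at most $|V|2^L$ points, of polynomially bounded norm. Moreover $\mathbb EZ=0$ and $\mathbb EZZ^\top=\lambda^2s^2\Pi/|V|\preceq4s^2I$.

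**YES instances.** The indicator vector $b$ of a satisfying labeling belongs to $H$. For $v=b/\lambda$, the variable $\langle v,Z\rangle$ is a copy of $\chi$. Chebyshev's inequality gives $\Pr(|\langle v,B\rangle|/s>1/2)\le4/s^2$. Both claims follow.

**NO instances.** The claim is trivial for $u=0$, so let $\|u\|_2=1$. Put $b=\lambda\Pi u\in H$. The average of $\|b_a\|_2^2$ over vertices is at most $4$.

We first show, following Briët et al. (2015), that at least half the vertices satisfy $\|b_a\|_\infty\le\mu$. Otherwise the set
$$V'=\{a:\|b_a\|_\infty>\mu,\ \|b_a\|_2\le4\}$$
contains at least a quarter of the vertices and spans at least $|E|/32$ edges. For $a\in V'$, the set $I_a=\{i:|b_a(i)|\ge\mu/(4t)\}$ has at most $K_0$ elements. By smoothness, at most $\kappa K_0^2|E|=|E|/64$ edges have an endpoint $a\in V'$ whose projection is not injective on $I_a$.

Consider any other edge $\{a,a'\}$ inside $V'$, and choose $i$ with $|b_a(i)|>\mu$. The sum in (5) containing $i$ has magnitude at least $3\mu/4$. The matching sum at $a'$ has at most one term from $I_{a'}$, and its other terms total at most $\mu/4$ in magnitude. It therefore contains a coordinate of magnitude at least $\mu/2$.

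Label each $a\in V'$ uniformly from its at most $64/\mu^2$ coordinates of magnitude at least $\mu/2$. The expected fraction of satisfied edges is at least $\mu^4/64^3=\zeta$, a contradiction.

Now condition on choosing a vertex with $\|b_a\|_\infty\le\mu$. Then
$$T:=\langle u,X\rangle=\sum_ib_a(i)\chi_i+\langle u,B\rangle/s$$
has mean zero and variance $\sigma^2=s^2\|b_a\|_2^2+s^{-2}$. Uniform signs have negative fourth cumulant, so
$$\mathbb ET^4\le3\sigma^4+s^6\mu^2\|b_a\|_2^2=3\sigma^4+\|b_a\|_2^2\le4\sigma^4 .$$
Hölder's inequality gives $\mathbb E|T|\ge\sigma/2$. Since $T$ is centered,
$$\sigma/4\le\mathbb E\max\{0,-T\}\le\sigma\sqrt{\Pr(T<0)} .$$
Thus $\Pr(T<0)\ge1/16$ for at least half the vertices. □

*Proof of Lemma 5.6.* If a centered variable is always at most $a$, its expected absolute value is at most $2a$. We use this twice.

If $\mathcal K$ misses a point of the disc, separation gives a unit $\theta$ with $\langle\theta,Y\rangle\le4$ always. This proves (ii).

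Otherwise the polar $\mathcal K^\circ=\{f:\langle f,z\rangle\le1\text{ for all }z\in\mathcal K\}$ is compact and spans the plane. Choose $f_1,f_2\in\mathcal K^\circ$ maximizing $|\det(f_1,f_2)|$, as in Auerbach's lemma. By Cramer's rule, every $f\in\mathcal K^\circ$ is a combination of $f_1,f_2$ with coefficients in $[-1,1]$. Hence
$$\mathbb E\max_{f\in\mathcal K^\circ}\langle f,-Y\rangle\le\mathbb E|\langle f_1,Y\rangle|+\mathbb E|\langle f_2,Y\rangle|\le4 .$$
If $-2Y/h\notin\mathcal K$, the maximum exceeds $h/2$. Markov's inequality proves (i). □

*Proof of Theorem 1.3.* Decreasing $\tau$ if necessary, assume it is rational.

**The common reduction.** For a law $\nu$ on vectors, let $\nu^\pm$ draw $x\sim\nu$ and output $(x,2)$ or $(-x,1)$ with equal probability. Its pancake masses are half those of $\nu$, and under $\nu^\pm$
$$\mathrm{err}(W)\ge\tfrac12\,\nu(\langle w_2-w_1,x\rangle\le0).\tag{6}$$

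On a YES instance of Proposition 5.5, let $X'$ be $X$ conditioned on $\langle v,X\rangle\ge1/2$. The two laws are within total variation distance $5/s^2$. Conditioning at most doubles the expectation of a nonnegative variable. In particular,
$$\mathbb E\|UX'\|_2\le5s\qquad\text{whenever }\|U\|_F\le1.\tag{7}$$

In each part we build a clean distribution from $X'$. The reduction samples the same construction with $X$ in its place, which does not require knowing $v$. We arrange that the two distributions are within total variation distance $\eta/10$. By coupling and Markov's inequality, the simulated sample agrees with the output of a valid nasty adversary with probability at least $9/10$. So on YES instances the learner meets its guarantee with probability at least $4/5$.

We will show that its output then gives a vector $u$ with $\Pr(\langle u,X'\rangle\le0)\le1/100$, and hence $\Pr(\langle u,X\rangle\le0)\le1/64$. On NO instances this probability is at least $1/32$ for every $u$. We reject if the learner exceeds its time bound, and otherwise estimate this probability by sampling. This decides the NP-hard problem with bounded error.

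**Part (b).** Let $\nu$ be the law of $X'$, with
$$s=\Big\lfloor\frac{\beta\tau}{21}\Big(\frac{\beta}{4\rho}\Big)^{1/j}\Big\rfloor .$$
For small $\rho$ we have $s\ge100$. The rows $w_1^*=0$ and $w_2^*=v$ have margin $1/2$ on $\nu^\pm$.

By (7), $UX'$ lies in $[-10s/\beta,10s/\beta]^j$ except with probability $\beta/2$. This box is covered by at most $(21s/(\beta\tau))^j$ cubes of side $\tau$. Those of mass below $2\rho$ have total mass at most $\beta/2$. So $\nu^\pm$ satisfies Assumption 1.2. The simulation needs only $\eta=50/s^2=O(\rho^{2/j})$, and (6) turns error $1/200$ into the required vector $u$.

**Part (a): construction.** Let $h=\lceil3600C_0\rceil$. Choose a constant integer $s\ge100$ such that
$$\frac{4}{s^2\tau^2}\le\frac1h\qquad\text{and}\qquad\frac{160000\,h^3}{\tau^2s}\le c,$$
and set $p=\tau^2/(1600sh^3)$.

Place a rational grid on every triangle, possibly degenerate, spanned by three support points of $Z$. Make it fine enough that each point of the triangle is within $\tau/(2h)$ of a grid point. The union $\Delta$ of these grids has polynomial size, and $\langle v,z\rangle\le1$ for all $z\in\Delta$.

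Put $\omega=1/(|\Delta|+1/p)$. Define $\nu$ on $\mathbb R^{D+1}$ by giving

- mass $\omega$ to each atom $(-hz,2h)$, for $z\in\Delta$;
- total mass $\omega/p$ to the law of $(X',0)$.

The rows $w_1^*=0$ and $w_2^*=(v,1)/\sqrt2$ have margin at least $h/\sqrt2$ on the atoms, and at least $1/(2\sqrt2)>1/3$ elsewhere.

**Part (a): density.** We claim that $\nu^\pm$ satisfies Assumption 1.2 with
$$j=2,\qquad\rho=\frac\omega2,\qquad\beta=\frac{18\,\omega}{ph}.$$
Pancakes centered at atoms are dense. Fix $U=(U_0\mid\psi)$ with $\|U\|_F\le1$, where $\psi$ is the last column. It remains to show that the pancake at $(X',0)$ has $\nu$-mass at least $\omega$, except with probability $18/h$. Apply Lemma 5.6 to $Y=U_0Z$.

In case (i), $4\psi\in\mathcal K$. Except with probability $8/h$, also $-2Y/h\in\mathcal K$, and then their midpoint $2\psi-Y/h$ lies in $\mathcal K$. By Carathéodory's theorem, this midpoint equals $U_0z$ for a point $z$ in one of our triangles. Choose $z'\in\Delta$ within $\tau/(2h)$ of $z$. The image $-hU_0z'+2h\psi$ of its atom is within $\tau/2$ of $Y$.

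Also $\|U_0B/s\|_2\le\tau/2$, except with probability $4/(s^2\tau^2)\le1/h$. Thus the pancake at $(X,0)$ contains an atom except with probability $9/h$. For $(X',0)$ the exceptional probability is at most $18/h$.

In case (ii), $\mathbb E|\langle\theta,U_0X'\rangle|\le2(8+1/s)\le18$. Together with (7), this places $U_0X'$ in a fixed rectangle with sides $36h$ and $10sh$, except with probability $2/h$. Cover the rectangle by at most $1600sh^2/\tau^2$ squares of side $\tau/2$. Squares of probability below $p$ have total probability at most $1/h$. Every other square has diameter below $\tau$ and carries $\nu$-mass at least $p\cdot\omega/p=\omega$. The exceptional probability is at most $3/h$, which proves the claim.

**Part (a): conclusion.** Replacing $X'$ by $X$ changes $\nu$ by at most $5\omega/(ps^2)$ in total variation. The simulation therefore needs noise rate only
$$\frac{50\,\omega}{ps^2}=\frac{160000\,h^3}{\tau^2s}\,\rho\le c\rho .$$
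Both $1/\rho$ and $1/\beta$ are polynomial in the instance size. Suppose the learner has error at most $C_0\beta$, and let $u$ be the first $D$ coordinates of $\widehat w_2-\widehat w_1$. By (6),
$$\Pr(\langle u,X'\rangle\le0)\le\frac{2C_0\beta p}{\omega}=\frac{36C_0}{h}\le\frac1{100}.$$
This completes the reduction. □

## D USEFUL LEMMAS

**Lemma D.1 (Relative approximation; Li et al., 2001; Har-Peled & Sharir, 2011).** *There is a universal $C$ with the following property. Consider a class of sets of VC dimension at most $D$, where $D\ge1$, and let $p\in(0,1]$ and $\epsilon,\delta\in(0,1)$. Draw*
$$n\ge C\,\frac{D\log(2/p)+\log(1/\delta)}{\epsilon^2p}$$
*independent examples from $\mathcal D$. With probability at least $1-\delta$, the empirical mass of every set $R$ in the class differs from $\mathcal D(R)$ by at most $\epsilon\max\{p,\mathcal D(R)\}$.*

A label cover instance consists of a regular graph $(V,E)$ and a map $\pi_{ea}:[L]\to[L']$ for each edge $e$ and endpoint $a$. A labeling $V\to[L]$ satisfies an edge if the labels of its endpoints have the same image.

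**Lemma D.2 (Smooth label cover; Guruswami et al., 2012, as stated in Briët et al., 2015, Theorem 2.1).** *For all $\zeta,\kappa>0$ there are constants $L,L'$, and a constant $t$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

1. *For each vertex $a$ and labels $i\ne i'$, at most a $\kappa$ fraction of the edges at $a$ have $\pi_{ea}(i)=\pi_{ea}(i')$.*
2. *Every preimage $\pi_{ea}^{-1}(l)$ has at most $t$ elements.*
3. *Every set of $\epsilon|V|$ vertices spans at least $\epsilon^2|E|/2$ edges.*
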